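# Identifiability of Multi-View ICA with Delays and Dilations for Arbitrary Sources of Distinct Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

In group studies of brain activity, each subject is recorded through its own linear mixture of shared sources, and each source has its own delay and dilation in each subject. Heurtebise et al. (2025) proved that this model is identifiable when the sources are mutually independent, non-Gaussian and i.i.d. in continuous time, and the noise is Gaussian. These assumptions exclude continuous waveforms such as evoked responses.

We show that no statistical assumption on the sources is needed. For any number of locally integrable sources, two views identify the model for almost all delays and dilations, provided that the sources have distinct shapes. This means that no source is a delayed and dilated copy of another source or of itself, up to amplitude and polynomial drift. On the whole time line the condition is also necessary: when it fails, identifiability fails for all parameters and any number of views. On a finite window it is sufficient, and for sources of bounded variation the parameters can be estimated at rate $n^{-1/2}$ from $n$ samples of one noisy recording. Finally, for a class of non-Gaussian sources that contains the earlier one, we determine exactly which delays and dilations give identifiability.

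## Introduction and related works

### Introduction

Group studies in magnetoencephalography record many subjects who receive the same stimulus. Each subject provides one view, which is a linear mixture of latent sources. The subjects share the shapes of these sources but not their timing, since latency and speed vary, notably with age (Price et al., 2017). The MVICAD² model of Heurtebise et al. (2025) accounts for this by giving every source a delay and a dilation in every view.

Their main theorem states that the mixing matrices, delays and dilations are identifiable. Its proof unmixes each view by Independent Component Analysis (ICA) and then aligns the views. The first step needs independent non-Gaussian sources. The second needs each source to be independent at any two distinct times, which rules out the continuous waveforms for which the model was designed.

We prove that the delays and dilations separate the sources by themselves.

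| | Heurtebise et al. (2025) | Theorem 1 below |
|---|---|---|
| Sources | independent, non-Gaussian, i.i.d. in time | any locally integrable signals of distinct shapes |
| Competing sources | same restrictions | any locally integrable signals |
| Nuisance | white Gaussian noise | any centered noise, polynomial drifts |
| Observation | whole line | whole line or finite window |
| Delays and dilations | all | almost all |
| Converse | none | yes, on the whole line |

The exceptional null set cannot be avoided at this level of generality. Theorem 2 treats all delays and dilations for a smaller class of sources, and it contains the earlier theorem.

The main difficulty is that delayed and dilated signals can be linearly dependent. For instance, $f=\mathbf 1_{[0,1)}$ satisfies $f(t)=f(2t)+f(2t-1)$; see Linnell et al. (2015). A competing model can choose its parameters so as to exploit such identities. Moreover, delays and dilations do not commute, so the Fourier transform does not decouple the problem.

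Section 1 gives the model and the identifiability results. Section 2 treats estimation. Section 3 gives examples and counterexamples. The proofs are in the appendix.

### Related works

Identifiability of ICA (Comon, 1994) has been extended to multiple views (Richard et al., 2020), to delays (Heurtebise et al., 2023) and to partly shared sources (Pandeva and Forré, 2023). Shared ICA (Richard et al., 2021) and independent vector analysis (Anderson et al., 2014) allow Gaussian sources under diversity conditions, and the latter also allows temporal dependence. All these results assume that different sources are independent.

Dependent components have been studied in linear multi-domain models (Harshman and Lundy, 1996; Xu et al., 2026). Roy et al. (2019) identify one time warp common to all shared factors, which leaves a rotation of the factors undetermined.

Shifted and rescaled unknown curves appear in self-modeling regression (Kneip and Gasser, 1988), with one scalar curve per subject. The idea that component-specific shifts can make a factor model unique is due to Harshman et al. (2003). We know of no earlier necessary and sufficient condition on the sources for the model with delays and dilations.

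Our proof borrows three tools. Eliminating the unknown sources between two views is the cross-relation method of Xu et al. (1995). The use of Sard's theorem (Sard, 1942) follows the usual transversality argument. Measuring a space of functions by its growth under differential operators is in the spirit of Bernstein (1972).

## 1 Method

**Notation.** A *warp* is a map $g(t)=\rho(t-\tau)$ with delay $\tau\in\mathbb R$ and dilation $\rho>0$. Warps form a group $G$ under composition, written $gh$. "Almost every" warp refers to Lebesgue measure in $(\tau,\rho)$. We write $f_1\equiv f_2$ on an interval when $f_1-f_2$ equals a polynomial almost everywhere on it. The canonical basis of $\mathbb R^p$ is $(e_j)$, and $[\![m]\!]=\{1,\dots,m\}$. Primes never denote derivatives.

### 1.1 Model

There are $m\ge2$ views and $p$ sources $S=(S_1,\dots,S_p)$, which are real functions on $\mathbb R$. On an open interval $I$ we observe
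$$
X^i=Y^i+N^i,\qquad Y^i=A^i\,\big(S_1\circ g^i_1,\dots,S_p\circ g^i_p\big)^{\top}+Q^i,\qquad i\in[\![m]\!]. \tag{1}
$$
The matrices $A^i\in\mathbb R^{p\times p}$ are invertible. The drifts $Q^i$ are deterministic vectors of polynomials, and $N^i$ is noise. The warps $\mathbf g=(g^i_j)$ belong to a set $\Gamma\subset G$. Heurtebise et al. (2025) take $Q^i=0$ and write the noise as $A^iN^i$.

We consider two designs. Each comes with a *core* $K$, on which the shapes of the sources will be compared.

- **Whole line.** Here $I=K=\mathbb R$ and $\Gamma=G$.
- **Finite window.** Here $I=(0,T)$ and $\Gamma=\{|\tau|\le\tau_{\max},\ \rho_{\max}^{-1}\le\rho\le\rho_{\max}\}$, with $\tau_{\max}>0$ and $\rho_{\max}>1$. The core is a compact interval of positive length contained in $g_1g_2^{-1}g_3(I)$ for all $g_1,g_2,g_3\in\Gamma$.

For example, $T=1$, $\tau_{\max}=0.05$ and $\rho_{\max}=1.15$ allow $K=[0.2,\,0.53]$. Put $I_u=I\cap u^{-1}(I)$. In both designs,
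$$
K\subset g(I_u)\quad\text{and}\quad K\subset gu(I_u)\qquad\text{for all } g\in\Gamma,\ u\in\Gamma^{-1}\Gamma. \tag{2}
$$

The order, amplitude and reference clock of the sources are arbitrary. We therefore call $(A,\mathbf g)$ and $(A',\mathbf g')$ *equivalent* if there are a permutation $\pi$, scalars $\gamma_k\neq0$ and warps $v_k\in G$, none depending on the view, such that
$$
A^ie_{\pi(k)}=\gamma_kA'^ie_k,\qquad g^i_{\pi(k)}=v_k\,g'^i_k\qquad\text{for all } i,k. \tag{3}
$$
These are the indeterminacies of the earlier theorem.

### 1.2 Identifiability

In this subsection the sources are deterministic and locally integrable, and we identify signals that agree almost everywhere. The noise is centered and otherwise arbitrary, so the law of $X$ determines $Y=\mathbb E X$.

We say that the model is *identifiable at* $(A,\mathbf g,S,Q)$ if every $(A',\mathbf g',S',Q')$ that gives the same $Y$ satisfies (3). The sources are then recovered too, since (1) and (3) give $S'_k\equiv\gamma_kS_{\pi(k)}\circ v_k$ on each $g'^i_k(I)$.

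**Assumption 1 (Distinct shapes).** If $S_j\equiv\gamma\,S_k\circ v$ on $K$ for some $\gamma\in\mathbb R$ and $v\in G$, then $j=k$ and $v=\mathrm{id}$.

Taking $\gamma=0$ shows that no source is then a polynomial on $K$.

**Theorem 1 (Identifiability).** *Let $m\ge2$ and $p\geq 1$, and let $S_1,\dots,S_p$ be locally integrable.*

*(a) Suppose that Assumption 1 holds. In either design there is a null set $\mathcal E(S)\subset\Gamma^{m\times p}$ such that the model is identifiable at $(A,\mathbf g,S,Q)$ for all $\mathbf g\notin\mathcal E(S)$, all invertible $A^i$ and all drifts.*

*(b) Suppose that Assumption 1 fails in the whole-line design. Then the model is not identifiable at $(A,\mathbf g,S,Q)$ for any $A$, $\mathbf g$ and $Q$.*

For sources of finite energy the criterion is simpler, and the drifts play no role.

**Corollary 1.** *On the whole line, let $S_1,\dots,S_p\in L^2(\mathbb R)$. With or without drifts in (1), the model is identifiable for almost all warps if and only if the sources are nonzero and no relation $S_j=\gamma S_k\circ v$ holds with $j\ne k$.*

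Theorem 1 rests on the following statement: the only waveforms that two views have in common, up to a warp, are the sources.

**Proposition 1 (Cross-relations).** *Under Assumption 1, almost every $(g,h)\in\Gamma^p\times\Gamma^p$ has the following property. If $u\in\Gamma^{-1}\Gamma$ and $(c,d)\in\mathbb R^{2p}\setminus\{0\}$ satisfy*
$$
\sum_{j=1}^p c_j\,S_j\circ g_j\ \equiv\ \sum_{j=1}^p d_j\,S_j\circ h_ju\qquad\text{on } I_u, \tag{4}
$$
*then $c=d=\gamma e_j$ and $u=h_j^{-1}g_j$ for some $j$ and some $\gamma\neq0$.*

Here is the idea of the proof. At generic warps, a relation (4) must survive every infinitesimal change of $(g,h)$. Apart from the coefficients and a polynomial, only the two parameters of $u$ can compensate for such a change. It follows that repeated application of $\frac{d}{dt}$ and $t\frac{d}{dt}$ to the terms of (4) adds at most two dimensions per step. We show that two terms on the same side would force a growth rate of at least three. Appendix A contains the full proofs.

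### 1.3 Random sources

For random sources, two parameter sets define the same model when $X$ has the same finite-dimensional distributions under both. We call the noise *white* if it is centered, $\sup_t\mathbb E\|N^i(t)\|^2<\infty$, and $N^i(t)$ and $N^i(s)$ are uncorrelated for $s\ne t$.

**Corollary 2.** *Let $S$ have càdlàg paths and satisfy Assumption 1 with positive probability, and let the noise be white. For almost every $\mathbf g$ and all $A,Q$, every parameter set with càdlàg sources and white noise that defines the same model satisfies (3).*

Sources that are i.i.d. in continuous time do not have such paths. They are covered by the next assumption, in which constants count as Gaussian.

**Assumption 2.** No nontrivial finite linear combination of the variables $S_j(t)$, $j\in[\![p]\!]$, $t\in\mathbb R$, is Gaussian. The noises are jointly Gaussian, with any covariance across sensors, times and views, and are independent of $S$.

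The *timing profile* of source $j$ is the tuple of relative warps $\big((g^i_j)^{-1}g^1_j\big)_{i\in[\![m]\!]}$.

**Theorem 2 (All warps).** *Let Assumption 2 hold, and let a second parameter set, with arbitrary sources and jointly Gaussian noise, define the same model. Then $B=(A'^i)^{-1}A^i$ does not depend on $i$, and $B_{kj}\ne0$ only if $S'_k$ and $S_j$ have the same timing profile. Moreover:*

*(a) If the timing profiles of $S_1,\dots,S_p$ are pairwise distinct, then (3) holds. If they are not, some inequivalent parameter set satisfying Assumption 2 defines the same model.*

*(b) Whatever the warps, (3) holds if, at some time $t$, each of $(A^1)^{-1}X^1(t)$ and $(A'^1)^{-1}X^1(t)$ has independent components.*

Independent non-Gaussian sources that are i.i.d. in time satisfy the first part of Assumption 2, by Cramér's theorem. Part (b) therefore contains Theorem 1 of Heurtebise et al. (2025), read with the non-Gaussianity that its proof uses. Our use of Cramér's theorem comes from that proof. Corollary 2 and Theorem 2 are proved in Appendix B.

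## 2 Estimation from a single recording

Consider the finite window, with deterministic sources and drifts of degree less than a known integer $r$. Divide $I$ into $n$ equal cells, and observe each $X^i$ once, at the midpoints. Let $\hat X^i$ be the step function that takes the observed value on each cell.

### 2.1 Loss function

A candidate for one source consists of an unmixing vector for each view and of relative warps:
$$
\theta=(w^1,\dots,w^m,u^2,\dots,u^m),\qquad \sum_i\|w^i\|^2=1,\qquad u^i\in\Gamma^{-1}\Gamma.
$$
The candidates form a compact set $\Theta$, with the Euclidean distance in the coordinates $(w,\tau,\rho)$. We write $-\theta$ for $\theta$ with all the $w^i$ negated. In the true value $\theta_j^\star$, the $w^i$ are the $j$-th rows of the $(A^i)^{-1}$, jointly normalized, and $u^i=(g^i_j)^{-1}g^1_j$. The points $\pm\theta_j^\star$ determine $(A,\mathbf g)$ up to (3).

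For signals $Z=(Z^i)$, define
$$
\mathcal L_Z(\theta)=\sum_{i=2}^m\ \sup_\phi\left|\int\phi^{(r)}(t)\,\Big[w^{1\top}Z^1(t)-w^{i\top}Z^i(u^i(t))\Big]\,dt\right|, \tag{5}
$$
where $\phi\in C_c^\infty(I_{u^i})$ and $\|\phi^{(r+1)}\|_\infty\le1$. Let $(\hat\theta_1,\dots,\hat\theta_p)\in\Theta^p$ be any measurable choice that minimizes, within a factor 2,
$$
\frac{n^{-1/2}+\sum_{j=1}^p\mathcal L_{\hat X}(\theta_j)}{|\det(w^1_1,\dots,w^1_p)|}. \tag{6}
$$
The denominator prevents the same source from being selected twice.

### 2.2 Rate of convergence

**Theorem 3 (Parametric rate).** *Let the sources satisfy Assumption 1 and have locally bounded variation, and let the noise be white. For almost every $\mathbf g$ and all invertible $A^i$, there is a constant $C$, independent of $n$, such that*
$$
\mathbb E\ \min_{\pi,\ s\in\{\pm1\}^p}\ \max_j\ \big\|\hat\theta_j-s_j\theta^\star_{\pi(j)}\big\|\ \le\ C\,n^{-1/2}.
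$$

The proof is in Appendix C.

## 3 Synthetic examples

**Dependent waveforms.** The first $p$ derivatives of $e^{-t^2}$ have different numbers of zeros, so Corollary 1 applies to them. It also applies to B-splines of distinct orders, although each of these is a linear combination of its own warped copies.

**Correlated Gaussian sources.** A two-sided Brownian motion in $\mathbb R^p$ with any nonsingular covariance satisfies Assumption 1 almost surely (Appendix B.3). Corollary 2 applies, although these sources are Gaussian, mutually dependent and temporally dependent.

**The null set cannot be removed or chosen independently of the sources.** On the whole line, take $p=2$, any $m$ and any $\mathbf g$. Let $S_1\geq0$ be a nonzero smooth function with compact support. Choose $h\in G$ so that $S_1\circ h$ and $S_1\circ g^1_1$ have disjoint supports, and define $S_2$ by
$$
S_2\circ g^1_2=S_1\circ h-S_1\circ g^1_1.
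$$
Since $S_2$ takes both signs, the condition of Corollary 1 holds. Let $a_1,a_2$ be the columns of $A^1$. Replacing $g^1_1$ by $h$ and $A^1$ by $(a_1,\ a_2-a_1)$ leaves $Y$ unchanged. The new parameters are not equivalent to the old ones, because they differ in view 1 only.

## 4 Discussion

Theorem 1 shows that timing variability can replace independence as the principle that separates the sources. Two views are the minimum, since with one view any invertible matrix can be absorbed into the sources. On the whole line, the proof of Theorem 2 uses only that the warps are bijections, so it also covers general time warping.

Some questions remain. We prove the necessity of Assumption 1 only on the whole line. The constant in Theorem 3 depends on the sources and the parameters, and we do not claim that (6) can be minimized efficiently. Views with fewer sensors than sources are not treated.

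## Conclusion

For almost all delays and dilations, multi-view mixtures on the whole line are identifiable exactly when the sources have distinct shapes. Independence, non-Gaussianity and temporal whiteness of the sources are all unnecessary. The same condition gives identifiability on a finite window, and estimation at the parametric rate for sources of bounded variation.

# Appendix

Appendix A proves Proposition 1, Theorem 1 and Corollary 1. Appendix B treats random sources, and Appendix C proves Theorem 3.

## A Identifiability proof

### A.1 Signals modulo polynomials

For an open interval $J$, let $M(J)$ be the space of real distributions on $J$ modulo polynomials. The operators $D=\frac d{dt}$ and $E=t\frac d{dt}$ act on $M(J)$ and satisfy
$$
DE-ED=D. \tag{7}
$$
The operator $D$ is injective on $M(J)$, because a distribution with polynomial derivative is a polynomial.

Let $\mathfrak g=\operatorname{span}(D,E)$. Let $U_n$ be the span of the products of at most $n$ elements of $\mathfrak g$, including the identity, and let $U=\bigcup_nU_n$. For a subspace $V$, the symbols $\mathfrak gV$ and $U_nV$ denote linear spans. A subspace $H$ is *invariant* if $\mathfrak gH\subset H$. We say that $f$ is *free over* an invariant subspace $H$ if $D^\nu f\notin H$ for all $\nu\ge0$. Every nonzero $f\in M(J)$ is free over $\{0\}$.

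We use two facts about warps. First, $f\mapsto f\circ g$ is an isomorphism from $M(g(J))$ to $M(J)$. It sends $U_nf$ onto $U_n(f\circ g)$, and $D^\nu f$ to a nonzero multiple of $D^\nu(f\circ g)$.

Second, for a distribution $F$ on $\mathbb R$ and a test function $\phi$, the map $g\mapsto\langle F\circ g,\phi\rangle=\langle F,\rho^{-1}\phi\circ g^{-1}\rangle$ is smooth, with
$$
\partial_\tau(F\circ g)=-D(F\circ g),\qquad \partial_\rho(F\circ g)=\rho^{-1}(E-\tau D)(F\circ g). \tag{8}
$$
So the derivative along a tangent vector at $g$ is $\xi(F\circ g)$, where tangent vectors correspond linearly and bijectively to elements $\xi\in\mathfrak g$.

**Lemma 1.** *If $f$ is free over $H$, the image of $U_nf$ in $M(J)/H$ has dimension at least $n+1$. In particular, $M(J)$ has no nonzero finite-dimensional invariant subspace.*

*Proof.* These images are nested, and the first has dimension 1. If two consecutive images coincide, they form a finite-dimensional invariant subspace $L$ of $M(J)/H$ that contains the class of $f$. By (7), $D^\nu E-ED^\nu=\nu D^\nu$. The nonzero powers of $D|_L$ are thus eigenvectors, with distinct eigenvalues, of the map $P\mapsto PE-EP$ on the finite-dimensional space $\operatorname{End}(L)$. Hence $D|_L$ is nilpotent, which contradicts freeness. ∎

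**Lemma 2.** *Under Assumption 1, $\dim U_1S_j=3$ in $M(J)$ for every $j$ and every open interval $J\supset K$.*

*Proof.* Suppose that $(\alpha+\beta t)DS_j-\lambda S_j=q$ on $J$, where $q$ is a polynomial and $(\alpha,\beta,\lambda)\neq0$. Since $S_j\not\equiv0$ on $K$, we have $(\alpha,\beta)\ne0$. Let $v_s\in G$ be the flow of the vector field $\alpha+\beta t$, so that $v_s\ne\mathrm{id}$ for $s\neq0$.

As $K$ is compact or equal to $\mathbb R$, there are an open interval $J_0\supset K$ and $\varepsilon>0$ with $v_s(J_0)\subset J$ for $|s|\le\varepsilon$. As distributions on $J_0$,
$$
\partial_s\big(e^{-\lambda s}S_j\circ v_s\big)=e^{-\lambda s}\,q\circ v_s.
$$
Integrating over $[0,\varepsilon]$ gives $S_j\equiv e^{-\lambda\varepsilon}S_j\circ v_\varepsilon$ on $K$. This contradicts Assumption 1. ∎

### A.2 Generic warps within one view

**Lemma 3.** *(i) Let $F$ be a distribution on $\mathbb R$, and let $H\subset M(J)$ be a subspace of at most countable dimension. The set of $g\in G$ with $F\circ g\in H\setminus\{0\}$ is null.*

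*(ii) Almost every $g\in G^p$ has the following property. For every open interval $J$ and every $j$, the element $S_j\circ g_j$ of $M(J)$ is either zero or free over $\sum_{k\ne j}U(S_k\circ g_k)$.*

*Proof.* (i) The preimage of $H$ in the space of distributions on $J$ is a countable union of finite-dimensional spaces. It therefore suffices to show that, for every finite-dimensional space $L$ of distributions on $J$, the Borel set
$$
Z_L=\{g:\ (F\circ g)|_J\text{ lies in }L\text{ and is not a polynomial}\}
$$
is null. Suppose otherwise, and take a counterexample $L$ of least dimension. Let $Z^*$ be the set of Lebesgue density points of $Z_L$ that belong to $Z_L$. It has positive measure, so by minimality the distributions $F\circ g$, $g\in Z^*$, span $L$.

Let $\phi\in C_c^\infty(J)$ annihilate $L$. The smooth function $g\mapsto\langle F\circ g,\phi\rangle$ vanishes on $Z_L$. Its gradient vanishes on $Z^*$, since otherwise $Z_L$ would lie in a curve near a density point. By (8), $\phi$ annihilates $\mathfrak g(F\circ g)$ for all $g\in Z^*$, and hence it annihilates $\mathfrak gL$.

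A finite-dimensional space of distributions equals its double annihilator, so $\mathfrak gL\subset L$. By Lemma 1, $L$ consists of polynomials. Then $Z_L$ is empty, a contradiction.

(ii) Fix $j$, $\nu$ and an interval $J$ with rational endpoints. Consider the set of $g\in G^p$ for which, in $M(J)$,
$$
0\neq D^\nu(S_j\circ g_j)\in\sum_{k\ne j}U(S_k\circ g_k).
$$
This set is Borel. Indeed, membership and vanishing each become closed conditions once the orders, the polynomial degree and the coefficients involved are bounded. Its sections in $g_j$ are null, by (i) with $F=D^\nu S_j$. So it is null by Fubini's theorem.

Discard these countably many null sets. If $S_j\circ g_j$ is not a polynomial on an open interval, then it is not a polynomial on some subinterval with rational endpoints. A relation contradicting freeness would restrict to that subinterval. ∎

### A.3 Differentiating a cross-relation

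Call an open interval *basic* if it has rational endpoints or equals $\mathbb R$. Write
$$
f_j=S_j\circ g_j,\qquad \tilde f_j=S_j\circ h_ju.
$$

**Lemma 4.** *Almost every $(g,h)\in G^p\times G^p$ has the following property. Let $J$ be basic, let $u\in G$, and suppose that*
$$
f:=\sum_jc_jf_j=\sum_jd_j\tilde f_j\qquad\text{in }M(J).
$$
*Let $V\subset M(J)$ be spanned by the $f_j$ with $c_j\ne0$ and the $\tilde f_j$ with $d_j\neq0$. Then*
$$
\mathfrak gV\subset V+\mathfrak gf. \tag{9}
$$

*Proof.* We first prove a general claim. Let $(\Phi_l)$ be any family of smooth real functions of $z=(x,y)$, defined on an open subset of $\mathbb R^a\times\mathbb R^b$. Let $Z$ be their common zero set, and put $T_z=\bigcap_l\ker \mathrm d\Phi_l(z)$. The claim is that, for almost every $x$, the space $T_{(x,y)}$ projects onto $\mathbb R^a$ whenever $(x,y)\in Z$.

Let $Z_\kappa=\{z\in Z:\operatorname{codim}T_z=\kappa\}$. Given $z_0\in Z_\kappa$, choose $\kappa$ of the functions whose differentials are independent at $z_0$, and hence on a neighborhood $O$ of $z_0$. Their zero set in $O$ is a smooth manifold $\Sigma\supset Z\cap O$. At each $z\in Z_\kappa\cap O$, the tangent space of $\Sigma$ contains $T_z$ and has the same dimension, so it equals $T_z$. If $T_z$ does not project onto $\mathbb R^a$, then $x$ is a critical value of the projection $\Sigma\to\mathbb R^a$. By Sard's theorem, the critical values of a smooth map form a null set. Countably many such neighborhoods cover each $Z_\kappa$, which proves the claim.

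Now fix a basic interval $J$, two subsets $P,\tilde P\subset[\![p]\!]$ and a degree bound for a polynomial $q$. There are countably many such choices. Apply the claim with $x=(g,h)$, with $y=\big(u,(c_j)_{j\in P},(d_j)_{j\in\tilde P},q\big)$, and with
$$
\Phi_\phi=\Big\langle\sum_{j\in P}c_jf_j-\sum_{j\in\tilde P}d_j\tilde f_j-q,\ \phi\Big\rangle,\qquad\phi\in C_c^\infty(J).
$$
Take $(g,h)$ outside all the resulting null sets, and take a relation whose coefficient vectors have supports $P$ and $\tilde P$. By the claim, every derivative in $x$ of the distribution inside the brackets equals one of its derivatives in $y$.

Modulo polynomials, the derivatives in $c$ and $d$ lie in $V$, and those in $q$ vanish. By (8), the derivatives in $u$ lie in $\mathfrak gf$. Again by (8), the derivatives in $g_j$ fill $c_j\,\mathfrak gf_j$. Those in $h_j$ fill $d_j\,\mathfrak g\tilde f_j$, because $h_j\mapsto h_ju$ is a diffeomorphism of $G$. This proves (9). ∎

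### A.4 A growth bound

**Lemma 5.** *Let $V\subset M(J)$ have finite dimension at least 2, and let $f\in V$ satisfy (9). Then $\dim U_nV\le\dim V+2n$ for all $n$.*

*Proof.* Put $V_n=U_nV$, $V_{-1}=0$ and $R_n=V_n/V_{n-1}$. The operators $D$ and $E$ induce maps $x,y:R_n\to R_{n+1}$. These commute, because $DE-ED=D$ maps $V_n$ into $V_{n+1}$. So $\bigoplus_nR_n$ is a graded module over the polynomial ring $\mathbb R[x,y]$, generated by $R_0=V$.

By (9), $R_1$ is spanned by $xf$ and $yf$. Hence, for $n\ge1$, every element of $R_n$ is $\ell f$ for some homogeneous polynomial $\ell$ of degree $n$. It suffices to find a nonzero quadratic form that annihilates $f$. Its multiples have codimension 2 among the forms of degree $n\geq 1$, which then gives $\dim R_n\le2$.

For $z\in V$, choose linear forms $\ell_1,\ell_2$ with $xz=\ell_1f$ and $yz=\ell_2f$. Then
$$
(y\ell_1-x\ell_2)f=0.
$$
If $y\ell_1-x\ell_2\ne0$ for some $z$, we are done. Otherwise, for each $z$ there is $\alpha\in\mathbb R$ with $\ell_1=\alpha x$ and $\ell_2=\alpha y$. This says that $z-\alpha f$ belongs to
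$$
V^\circ=\{z_0\in V:\ \mathfrak gz_0\subset V\}.
$$
Thus $V=V^\circ+\mathbb Rf$, and $V^\circ\neq0$ because $\dim V\ge2$. By Lemma 1, $V^\circ$ is not invariant. So there are $z_0,z_1,z_2\in V^\circ$ and $(a,b)\neq(0,0)$ such that
$$
Dz_0=af+z_1,\qquad Ez_0=bf+z_2.
$$
Applying (7) to $z_0$ gives
$$
(bD-aE)f=Dz_0-Dz_2+Ez_1\in V.
$$
Hence $(bx-ay)f=0$, and the nonzero quadratic form $x(bx-ay)$ annihilates $f$. ∎

### A.5 Proof of Proposition 1

Take $(g,h)$ with the property of Lemma 4, and such that $g$ and $h$ both have the property of Lemma 3(ii). This excludes a null set. Suppose that (4) holds.

By (2), the interval $I_u$ contains all the sets $g_j^{-1}(K)$ and $(h_ju)^{-1}(K)$. These are compact or equal to $\mathbb R$, so some basic interval $J\subset I_u$ contains them all. We work in $M(J)$, with $f$ and $V$ as in Lemma 4. A *term* is an $f_j$ or $\tilde f_j$ whose coefficient in (4) is nonzero. Lemmas 2 and 3(ii), transported by the warps, give two facts.

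- Every term $z$ satisfies $\dim U_1z=3$.
- Every term is free over the invariant subspace generated by the other terms on its side.

Suppose that one side has at least two terms. They are linearly independent, so Lemma 5 applies to $V$.

**Step 1: there is no free triple.** Call $(z_1,z_2,z_3)$ a *free triple* if each $z_k$ lies in $U_1V$ and is free over $\sum_{l<k}Uz_l$. For such a triple, three applications of Lemma 1, followed by Lemma 5, give
$$
3(n+1)\le\dim\big(U_nz_1+U_nz_2+U_nz_3\big)\le\dim U_{n+1}V\le\dim V+2(n+1).
$$
This is false for large $n$.

**Step 2: $\dim U_1V\le5$.** Three terms on the same side would form a free triple, so each side has at most two terms. Thus $V$ is spanned by at most four terms, which satisfy a nontrivial linear relation. Hence $\dim V\le3$, and (9) gives $\dim U_1V\le5$.

**Step 3: there is a free triple.** Let $z_2$ and $z_3$ be two terms on the same side. The spaces $U_1z_2$ and $U_1z_3$ have dimension 3 and lie in $U_1V$. By Step 2, they share a nonzero element $z_1$, which is free over $\{0\}$. The term $z_2$ is free over $Uz_1$, since $Uz_1\subset Uz_3$. The term $z_3$ is free over $Uz_1+Uz_2=Uz_2$. This contradicts Step 1.

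So each side has at most one term. Terms are nonzero and $(c,d)\ne0$, so each side has exactly one, say $c_jf_j=d_k\tilde f_k$. Composing with $g_j^{-1}$ gives
$$
S_j\equiv\frac{d_k}{c_j}\,S_k\circ h_kug_j^{-1}\qquad\text{on }K.
$$
Assumption 1 yields $k=j$ and $u=h_j^{-1}g_j$. Finally $d_j=c_j$, because $S_j\not\equiv0$ on $K$. ∎

### A.6 Proof of Theorem 1

(a) Let $\mathcal E(S)$ be the set of $\mathbf g$ such that $(g^1,g^i)$ lacks the property of Proposition 1 for some $i\ge2$. This set is null. Let $\mathbf g\notin\mathcal E(S)$, let $(A',\mathbf g',S',Q')$ give the same $Y$, and put $B^i=(A'^i)^{-1}A^i$. By (1),
$$
S'_k\circ g'^i_k\equiv\sum_jB^i_{kj}\,S_j\circ g^i_j\qquad\text{on }I.
$$
Fix $k$ and $i\ge2$, and let $u=(g'^i_k)^{-1}g'^1_k$. Since $S'_k\circ g'^1_k=S'_k\circ g'^i_ku$, we obtain
$$
\sum_jB^1_{kj}\,S_j\circ g^1_j\equiv\sum_jB^i_{kj}\,S_j\circ g^i_ju\qquad\text{on }I_u.
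$$
By Proposition 1, the $k$-th rows of $B^1$ and $B^i$ both equal $\gamma_ke_{\pi(k)}^\top$, and $u=(g^i_{\pi(k)})^{-1}g^1_{\pi(k)}$. Here $\gamma_k$ and $\pi(k)$ are read from $B^1$, so they do not depend on $i$. Since $B^1$ is invertible, $\pi$ is a permutation.

The identity $A^i=A'^iB^i$ is now the first part of (3). The two expressions for $u$ show that $v_k=g^i_{\pi(k)}(g'^i_k)^{-1}$ does not depend on $i$, which is the second part.

(b) Let $S_j\equiv\gamma S_k\circ v$ on $\mathbb R$, with $(k,v)\neq(j,\mathrm{id})$. Write $a_l$ for the columns of $A^1$. We change the parameters of view 1 only.

- If $\gamma=0$, replace $g^1_j$ by any other warp.
- If $\gamma\ne0$ and $k=j$, replace $(a_j,g^1_j)$ by $(\gamma a_j,\,vg^1_j)$.
- If $\gamma\neq0$ and $k\ne j$, give source $k$ the pair $(\gamma a_j,\,vg^1_j)$, and give source $j$ the pair $(\gamma^{-1}a_k,\,v^{-1}g^1_k)$.

In each case $Y^1$ changes by a polynomial, which we absorb into $Q^1$. View 2 is unchanged and $A^2$ is invertible, so (3) would force $\pi=\mathrm{id}$, all $\gamma_l=1$ and all $v_l=\mathrm{id}$. This is impossible, because the parameters of view 1 have changed. ∎

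### A.7 Proof of Corollary 1

The only polynomial in $L^2(\mathbb R)$ is zero. So $\equiv$ means equality in Assumption 1, and the constructions in part (b) need no drift. It remains to show that a nonzero $f\in L^2$ cannot satisfy $f=\gamma f\circ v$ with $v\ne\mathrm{id}$.

Suppose that it does. Comparing norms shows that $\gamma^2$ is the slope of $v$, so the finite measure $f^2\,dt$ is invariant under $v$. After removing the fixed point of $v$, if there is one, the line is a disjoint union of the sets $v^l(P)$, $l\in\mathbb Z$, where $P$ consists of one or two intervals. These sets have equal mass, so the total mass is zero. This contradicts $f\neq0$. ∎

## B Proofs for random sources

### B.1 Proof of Corollary 2

For $\phi\in C_c^\infty(I)$,
$$
\frac1n\sum_{l\in\mathbb Z}\phi(l/n)\,X^i(l/n)\ \longrightarrow\ \int\phi\,Y^i\qquad\text{in probability}.
$$
Indeed, the signal part is a Riemann sum of a càdlàg function, and the noise part has variance $O(1/n)$. These integrals generate the Borel σ-field of the Polish space $L^1_{\rm loc}(I;\mathbb R^{mp})$. Two parameter sets that define the same model therefore give $Y$ and $Y'$ the same law on this space.

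We use the standard fact that a continuous image of a Borel subset of a Polish space is measurable for every completed σ-finite Borel measure. It applies to the following three sets.

- The set $\mathcal R'$ of noiseless signals produced by $(A',\mathbf g',Q')$ and some locally integrable sources.
- The set of $S$ that violate Assumption 1.
- The set of pairs $(S,\mathbf g)$ with $\mathbf g\in\mathcal E(S)$, where $\mathcal E(S)$ is defined as in A.6.

The last two are projections of Borel sets, obtained by adding the coefficients, warp and polynomial of the offending relation as coordinates.

By Proposition 1 and Fubini's theorem, for almost every $\mathbf g$ the event that $S$ satisfies Assumption 1 and $\mathbf g\notin\mathcal E(S)$ has positive probability. Fix such a $\mathbf g$ and any competing parameter set. Since $Y'\in\mathcal R'$, we have $Y\in\mathcal R'$ almost surely. Apply Theorem 1(a) to one outcome that belongs to both events. ∎

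### B.2 Proof of Theorem 2

We use two classical results. Cramér's theorem states that if a sum of independent real variables is Gaussian, then so is each summand (Cramér, 1936). The Darmois–Skitovich theorem states that if two linear forms in finitely many independent variables are independent, then every variable with a nonzero coefficient in both is Gaussian (Kagan et al., 1973).

Put $B^i=(A'^i)^{-1}A^i$. Fix $k$ and $i\geq 2$, and let $u=(g'^i_k)^{-1}g'^1_k$. For $t\in I_u$, consider
$$
e_k^\top(A'^1)^{-1}X^1(t)-e_k^\top(A'^i)^{-1}X^i(u(t)).
$$
Under the second parameter set the sources cancel, so this variable is Gaussian. Under the first, it is the sum of
$$
\sum_j\Big[B^1_{kj}\,S_j\big(g^1_j(t)\big)-B^i_{kj}\,S_j\big(g^i_ju(t)\big)\Big]
$$
and an independent Gaussian variable. By Cramér's theorem this combination is Gaussian, so by Assumption 2 it is trivial. Hence $B^i_{kj}=B^1_{kj}$ for every $j$. When this entry is nonzero, $g^1_j=g^i_ju$ on $I_u$, and therefore everywhere. This proves the first statement.

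(a) If the profiles are distinct, each row of the invertible matrix $B$ has exactly one nonzero entry, and (3) follows as in A.6.

If sources $j\ne l$ have the same profile, then $g^i_l=vg^i_j$ for a warp $v$ that does not depend on $i$. Replace $S_j$ by $S_j+S_l\circ v$, and subtract column $j$ from column $l$ in every $A^i$. This leaves $X$ unchanged. It preserves Assumption 2, because it acts invertibly on finite linear combinations of source values. It violates (3).

(b) The components of $Z=(A^1)^{-1}X^1(t)$ are independent. They are non-Gaussian, by Assumption 2 and Cramér's theorem. The components of $BZ$ are also independent. By the Darmois–Skitovich theorem, no column of $B$ has two nonzero entries. So $B$ is a scale-permutation matrix, and (3) follows as before. ∎

### B.3 Brownian sources

Suppose that $S_j=\gamma S_k\circ v+q$ on $K$, with $(k,v)\ne(j,\mathrm{id})$ and $\deg q<r$. Then there is an open interval $J\subset K\setminus\{0\}$ with rational endpoints such that $k\ne j$ or $v(J)\cap J=\emptyset$. There are countably many choices of $(j,k,r,J)$, so we fix one.

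Condition on the other sources and on $S_j$ outside $J$. On $J$, the source $S_j$ is then a known function plus a nondegenerate Brownian bridge. Its values at $n$ distinct points of $J$ therefore have a density.

The possible values of $\gamma S_k\circ v+q$ at these points form a set determined by the conditioning. This set is the image of a subset of $\mathbb R^{r+3}$ under a locally $\frac13$-Hölder map, so its Hausdorff dimension is at most $3(r+3)$. For $n>3(r+3)$ it is Lebesgue null. Hence the relation has probability zero. ∎

## C Deriving the rate of convergence

The letter $C$ denotes constants that do not depend on $n$ or on the outcome. Put $c^i=A^{i\top}w^i$ and $\mathcal Z=\{\pm\theta_j^\star:j\in[\![p]\!]\}$. The drifts do not contribute to (5), because $\phi^{(r)}$ annihilates polynomials of degree less than $r$.

**Step 1: the zeros of $\mathcal L_Y$.** Let $\mathbf g\notin\mathcal E(S)$. The loss $\mathcal L_Y$ vanishes on $\mathcal Z$. Conversely, suppose that $\mathcal L_Y(\theta)=0$. Then each $(c^1,c^i,u^i)$ satisfies (4) for the warps $(g^1,g^i)$. Some pair $(c^1,c^i)$ is nonzero, so Proposition 1 gives $c^1=\gamma e_j\neq0$. Applying the proposition to every $i$ gives $\theta=\pm\theta_j^\star$.

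**Step 2: a generic independence.** Fix $j$ and $i\ge2$, and put $u=(g^i_j)^{-1}g^1_j$, $f_k=S_k\circ g^1_k$ and $\tilde f_k=S_k\circ g^i_ku$. Note that $\tilde f_j=f_j$. We claim that for almost every $\mathbf g$ the elements
$$
f_j,\quad Df_j,\quad Ef_j,\quad f_k\ (k\ne j),\quad \tilde f_k\ (k\neq j) \tag{10}
$$
are linearly independent in $M(I_u)$.

Fix $g^1_j$ and $g^i_j$, which determine $u$. The first three elements are independent by (2) and Lemma 2. Each remaining element is nonzero by (2), and depends on a warp of its own. By Lemma 3(i), it lies outside the span of the preceding elements for almost every value of that warp. The set where (10) is dependent is a countable union of closed sets, so Fubini's theorem proves the claim. From now on we assume this independence for all $i$ and $j$.

**Step 3: linear growth of the loss.** We show that
$$
\operatorname{dist}(\theta,\mathcal Z)\le C\,\mathcal L_Y(\theta)\qquad\text{for all }\theta\in\Theta. \tag{11}
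$$
For a fixed $\phi$, the condition $\operatorname{supp}\phi\subset I_{u^i}$ is open in $u^i$, and the corresponding integral in (5) is smooth in $\theta$. Hence $\mathcal L_Y$ is lower semicontinuous. By compactness and Step 1, it has a positive lower bound outside any neighborhood of $\mathcal Z$. Since $\mathcal L_Y(-\theta)=\mathcal L_Y(\theta)$, it suffices to prove (11) near each $\theta^\star_j$.

View $\Theta$ as a subset of the manifold $\mathbb S^{mp-1}\times G^{m-1}$. At $\theta_j^\star$, all the $c^i$ equal the same vector $\gamma e_j\neq0$. Take a tangent vector $(\dot w,\dot u)$ along which every integral in (5) has zero derivative. By (8), for each $i\geq2$,
$$
\sum_k\dot c^1_kf_k-\sum_k\dot c^i_k\tilde f_k-\gamma\,\xi^if_j=0\qquad\text{in }M(I_{u^i}),
$$
where $\xi^i\in\mathfrak g$ corresponds to $\dot u^i$. The independence of (10) gives $\dot u^i=0$ and $\dot c^i=\dot c^1\in\mathbb Re_j$. So $\dot w$ is proportional to $w$. It is also tangent to the sphere, and hence zero.

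Therefore finitely many of these integrals form a smooth map that vanishes at $\theta^\star_j$ and has injective differential there. Near $\theta_j^\star$, the norm of this map is at least $\|\theta-\theta_j^\star\|/C$ and at most $C\mathcal L_Y(\theta)$. This proves (11).

**Step 4: the sampling error.** Put
$$
\delta=n^{-1/2}+\sum_{i=1}^m\int_0^T\Big\|\int_0^t(\hat X^i-Y^i)(s)\,ds\Big\|\,dt.
$$
The inner integral has a deterministic part of size $O(1/n)$, because $Y^i$ has bounded variation on $I$. Its noise part has second moment $O(1/n)$, uniformly in $t$. Hence $\mathbb E\,\delta^2\le C/n$.

The slopes of the $u^i$ are bounded away from zero. One integration by parts in (5) therefore gives
$$
\sup_{\Theta}\big|\mathcal L_{\hat X}-\mathcal L_Y\big|\le C\delta. \tag{12}
$$

**Step 5: conclusion.** By (12), the objective (6) is at most $C\delta$ at $(\theta^\star_1,\dots,\theta^\star_p)$, and hence also at the estimator. Let $\Delta$ be its denominator at the estimator. Hadamard's inequality gives $\Delta\le1$, so
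$$
\sum_j\mathcal L_{\hat X}(\hat\theta_j)\le C\delta,\qquad n^{-1/2}\le C\delta\Delta.
$$
By (11) and (12), each $\hat\theta_j$ lies within $C\delta$ of some $s_j\theta^\star_{\pi(j)}\in\mathcal Z$.

If $\pi$ is a permutation, the error is at most $C\delta$. Otherwise, two columns of the determinant agree up to sign within $C\delta$. Then $\Delta\le C\delta$, and so $\delta^2\ge n^{-1/2}/C$. By Markov's inequality, this event has probability at most $Cn^{-1/2}$.

Since $\Theta$ is bounded, the expected error is at most $C\,\mathbb E\delta+Cn^{-1/2}$, which is $O(n^{-1/2})$. This proves Theorem 3. ∎
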